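\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\jap}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Monomial stability tests for neutral-type delay systems:\\ A M\"untz theorem and sharp growth of the order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The polynomial stability test for linear neutral-type systems with one delay is a matrix whose blocks are indexed by monomials. It is determined which monomials the test needs, for systems that satisfy the Lyapunov condition and have a neutral coefficient of norm less than one, and for the identity weight. A set of exponents decides the stability of all such systems of a given dimension if and only if the sum of the reciprocals of its nonzero elements diverges. For every finite set containing zero, the size of the smallest unstable system that passes the test is found, up to factors depending only on the dimension. Here, size is the product of the delay and a bound on the unstable roots. In dimension two or more, the answer is given by Newman's M\"untz--Jackson index, while scalar equations obey a different law. In particular, the least sufficient order grows linearly with the size in each dimension greater than one, and as its square root in dimension one, however close the system is to the stability boundary. No order depending on the size alone is sufficient in all dimensions. Some examples illustrate the results.
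\end{abstract}

\end{frontmatter}

\section{Introduction}

Functionals with prescribed derivative turn the stability of a linear time-delay system into the positivity of a quadratic form built from the delay Lyapunov matrix \cite{kharitonov,az}. Finite criteria follow by restricting this form to a finite-dimensional space. The spaces used so far come from the fundamental matrix \cite{gomez}, piecewise linear functions \cite{alexandrova} and Legendre polynomials \cite{bajodek}. More recent criteria discretize the kernel of the functional \cite{ab1,ab2}, or evaluate it on a grid of exponentials \cite{aleksandrova}.

For neutral-type systems, Portilla, Bajodek and Mondi\'e \cite{portilla} observed that all polynomial approximations lead to one matrix $\mathbf P_N$, with a block row for each monomial $1,\theta,\dots,\theta^{N-1}$. They proved that $\mathbf P_N\geq0$ is sufficient for stability at an order $N^\star$ that is at least quadratic in $hr$. Here $h$ is the delay and $r$ is a bound on the unstable roots. The order obtained in \cite{bajodek}, for retarded systems and a closely related functional, is at least linear in $hr$. Both orders also involve bounds on the Lyapunov matrix, which blow up at the stability boundary. They are upper estimates, and we know of no matching lower ones.

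The monomial form of $\mathbf P_N$ raises a question that an orthogonal basis conceals. Every principal submatrix of $\mathbf P_N$ is a necessary stability test. \emph{Which monomials must be kept for the test to be sufficient, and for which systems?}

Let $\Lambda$ be the set of retained exponents. Let $R_n(\Lambda)$ be the infimum of $hr$ over the unstable systems of dimension $n$ that pass the test. We keep the hypotheses of \cite{portilla}, namely the Lyapunov condition and $\|D\|<1$ for the neutral coefficient, and we take the identity weight. Our first result is that $R_n(\Lambda)=\infty$ if and only if $\Lambda$ satisfies the M\"untz condition $\sum 1/k=\infty$. The main result is quantitative. Define
\begin{equation}\label{eq:beta}
\beta_\Lambda(t)=\exp\Big(2\sum_{k\in\Lambda}\frac{k}{k^2+t^2}\Big),\qquad
\rho(\Lambda)=\inf_{t\geq1}\,t\,\beta_\Lambda(t).
\end{equation}
Then, for every finite $\Lambda$ containing $0$,
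\begin{equation}\label{eq:summary}
1+R_1(\Lambda)\asymp\beta_\Lambda(1),\qquad 1+R_n(\Lambda)\asymp\rho(\Lambda)\quad(n\geq2),
\end{equation}
with constants depending only on $n$. Hence the order that $\mathbf P_N$ needs in the worst case grows as $\sqrt{hr}$ for scalar equations and as $hr$ in every other fixed dimension. The Lyapunov matrix does not enter these bounds. The dimension has to enter, since $R_n(\Lambda)\to0$ as $n\to\infty$ whenever the M\"untz condition fails.

Up to absolute factors, $1/\rho(\Lambda)$ is the index by which Newman \cite{newman} measured approximation by M\"untz polynomials, and his Blaschke product method is used below. Inserting an approximation bound into the functional does not give \eqref{eq:summary}, because the norm of the functional is unbounded on the systems considered. We show that its unbounded part vanishes on errors that satisfy finitely many moment conditions, and that these conditions can be imposed at a bounded cost. In the other direction, we exhibit unstable systems for which the outcome of the test is computed exactly.

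Section~\ref{sec:prel} introduces the tests and collects estimates on M\"untz polynomials. Section~\ref{sec:main} proves the M\"untz criterion and the two laws \eqref{eq:summary}. The role of the dimension is studied in Section~\ref{sec:dim}, and examples are given in Section~\ref{sec:ex}.

\textbf{Notation:} $\N=\{0,1,\dots\}$ and $\Lambda_+=\Lambda\setminus\{0\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the spectral norm of a matrix and the $L^2$ norm of a function, with inner product $\jap{\cdot,\cdot}$. The Sobolev spaces are $H^j$ and $H^j_0$. The orthogonal projection onto the closure of a subspace $V$ is $\Pi_V$. When needed, spaces are complexified and quadratic forms are extended to Hermitian forms. We write $\partial$ for differentiation, $\mathcal L$ for the Laplace transform, and $\jap\omega=\sqrt{1+\omega^2}$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\leq a\leq Cb$.

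\section{Preliminaries}\label{sec:prel}

\subsection{Neutral-type delay systems and monomial tests}

The systems under study are
\begin{equation}\label{eq:sys}
\frac{\dd}{\dd t}[x(t)-Dx(t-h)]=A_0x(t)+A_1x(t-h),
\end{equation}
with $h>0$ and $A_0,A_1,D\in\R^{n\times n}$. Stable means exponentially stable, and unstable means not stable. A system is called \emph{admissible} if it satisfies the following assumption.

\begin{assumption}
$\|D\|<1$, and the Lyapunov condition holds: the sums $s_1+s_2$ of two characteristic roots are bounded away from zero.
\end{assumption}

We set
\[
r=\frac{\|A_0\|+\|A_1\|}{1-\|D\|},
\]
which is positive because $0$ is not a root. By \cite[Chapter~6]{kharitonov}, an admissible system has a unique delay Lyapunov matrix for the weight $I_n$. It is the continuous function $U$ on $[-h,h]$ with $U(-\theta)=U^\top(\theta)$ and
\begin{equation}\label{eq:U}
\begin{gathered}
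U'(\theta)-U'(\theta-h)D=U(\theta)A_0+U(\theta-h)A_1,\quad\theta\in(0,h),\\
P-D^\top PD=-I_n,\qquad P=U'(+0)-U'(-0).
\end{gathered}
\end{equation}
It defines a continuous quadratic form on $\R^n\times L^2(-h,0)^n$,
\begin{equation}\label{eq:v}
v(z,\ph)=z^\top U(0)z+2z^\top\int_{-h}^0\Phi(\theta)\ph(\theta)\dd\theta+\jap{\ph,T\ph},
\end{equation}
where
\begin{align*}
\Phi(\theta)&=U^\top(h+\theta)A_1-U'^\top(h+\theta)D,\\
T\ph(\theta)&=-D^\top PD\ph(\theta)+\int_{-h}^0\Psi(\theta-\tau)\ph(\tau)\dd\tau,\\
\Psi&=A_1^\top UA_1+A_1^\top U'D-D^\top U'A_1-D^\top U''D.
\end{align*}
The derivatives in $\Psi$ are taken away from zero, and $T$ is self-adjoint. The functional of \cite{kharitonov,portilla} is $v_0(\ph)=v(\ph(0)-D\ph(-h),\ph)$. For a piecewise continuously differentiable initial function $\ph$, the states $x_t=x(t+\cdot)$ satisfy
\begin{equation}\label{eq:der}
v_0(x_t)=v_0(\ph)-\int_0^t\|x(\tau)\|^2\dd\tau .
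\end{equation}
The next lemma is known, see \cite{az} and \cite[Corollary~7]{aleksandrova}. We recall its proof.

\begin{lemma}\label{lem:basic}
Let \eqref{eq:sys} be admissible. If it is stable, then $v\geq0$. If it is unstable, it has a root $s$ with $\sigma=\Re s>0$ and a solution $\e^{st}x_0$ with $\|x_0\|=1$, for which
\begin{equation}\label{eq:root}
v_0(\e^{s\theta}x_0)=-\frac1{2\sigma},\qquad |s|\,(1-\|D\|\e^{-\sigma h})\leq(1-\|D\|)\,r .
\end{equation}
\end{lemma}

\begin{proof}
In the stable case, let $t\to\infty$ in \eqref{eq:der} and use the density of the pairs $(\ph(0)-D\ph(-h),\ph)$. Since $\|D\|<1$, a system without roots in $\Re s\geq0$ is stable \cite[Chapter~9]{hale}. The Lyapunov condition excludes imaginary roots, so an unstable system has a root with $\sigma>0$. The equality in \eqref{eq:root} follows from \eqref{eq:der}, and the inequality from the characteristic equation.
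\end{proof}

\begin{definition}
An admissible system \emph{passes the test on} a subspace $V\subset L^2(-h,0)$ if $v\geq0$ on $\R^n\times V^n$. For $\Lambda\subset\N$, let $V_\Lambda=\spn\{\theta^k:k\in\Lambda\}$. The \emph{range} $R_n(\Lambda)\in[0,\infty]$ is the infimum of $hr$ over the unstable admissible systems of dimension $n$ that pass the test on $V_\Lambda$.
\end{definition}

The matrix $\mathbf P_N$ of \cite{portilla} represents $v$ on $\R^n\times V_{\Lambda_N}^n$, where $\Lambda_N=\{0,\dots,N-1\}$. The test on $V_\Lambda$ keeps its leading block and the blocks with exponents in $\Lambda$. By Lemma~\ref{lem:basic}, this test is necessary and sufficient for admissible systems with $hr<R_n(\Lambda)$.

\begin{remark}\label{rem:scale}
Rescaling time multiplies $v$ by a positive constant and preserves $hr$, stability, admissibility and $V_\Lambda$. Therefore \textbf{$h=1$ in all the proofs below}.

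Next, let $A_0\neq0$, and adjoin a decoupled equation $\dot y=-\gamma y$, where $0<\gamma\leq\|A_0\|$ is not a root. This preserves $r$ and admissibility, and adds $y(0)^2/(2\gamma)$ to $v$. Thus an unstable system with $A_0\neq0$ that passes a test yields one in every larger dimension.
\end{remark}

\subsection{Preliminaries on M\"untz approximation}

In this section the variable is $u=-\theta\in[0,1]$. M\"untz's theorem states that $V_\Lambda$ is dense in $L^2(0,1)$ if and only if $\sum_{k\in\Lambda_+}1/k=\infty$. It rests on the formula
\begin{equation}\label{eq:dist}
\dist(u^j,V_\Lambda)=\frac1{\sqrt{2j+1}}\prod_{k\in\Lambda}\frac{|k-j|}{k+j+1},
\end{equation}
see \cite[Section~4.2]{be}.

For the rest of the section, $\Lambda$ is finite, $0\in\Lambda$, $\beta=\beta_\Lambda$, and no constant depends on $\Lambda$. The Mellin transform $\hat f(\zeta)=\int_0^1f(u)u^{\zeta-1}\dd u$ is an isometry from $L^2(0,1)$ onto the Hardy space of $\Re\zeta>1/2$, with the measure $\dd\omega/(2\pi)$ on vertical lines. It maps $u^w$ to $1/(\zeta+w)$ and $\int_u^1f$ to $\hat f(\zeta+1)/\zeta$. The Blaschke product
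\[
B(\zeta)=\prod_{k\in\Lambda}\frac{\zeta-k-1}{\zeta+k}
\]
has modulus one on $\Re\zeta=1/2$.

\begin{lemma}\label{lem:prod}
The function $\beta(t)$ is nonincreasing and $t^2\beta(t)$ is nondecreasing. In particular, $\sqrt{\beta(1)}\leq\rho(\Lambda)\leq\beta(1)$. For fixed $a,b>-1$,
\begin{equation}\label{eq:prod}
\prod_{k\in\Lambda_+}\frac{|k+a+i\omega|}{|k+b+i\omega|}\asymp\beta(\jap\omega)^{(a-b)/2},\qquad\omega\in\R .
\end{equation}
\end{lemma}

\begin{proof}
The classical telescoping proof of Mathieu's inequality gives
\[
\sum_{k\geq1}\frac{2k}{(k^2+t^2)^2}\leq\sum_{k\geq1}\Big(\frac1{k^2-k+t^2}-\frac1{k^2+k+t^2}\Big)=\frac1{t^2}.
\]
Hence $-2/t\leq(\log\beta)'\leq0$, and $\beta(1)\leq t^2\beta(t)\leq(t\beta(t))^2$ for $t\geq1$. By Taylor's formula,
\[
\log|k+a+i\omega|=\log|k+i\omega|+\frac{ak}{k^2+\jap\omega^2}+O(k^{-2})
\]
uniformly in $\omega$. Summation over $\Lambda_+$ yields \eqref{eq:prod}.
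\end{proof}

The following estimate is an $L^2$ version of Newman's M\"untz--Jackson theorem \cite{newman}. It is proved here to fix the constant.

\begin{lemma}\label{lem:jackson}
Every $f\in H^1(0,1)$ satisfies $\dist(f,V_\Lambda)\leq\e\|f'\|/\rho(\Lambda)$.
\end{lemma}

\begin{proof}
Let $g=f-\Pi_{V_\Lambda}f$ and $G(u)=\int_u^1g$. As $0\in\Lambda$, the function $G$ vanishes at both endpoints, so $\|g\|^2=\jap{g,f}=\jap{G,f'}$. The transform $\hat g$ vanishes at the zeros of $B$. Thus $\hat g/B$ lies in the Hardy space and has norm $\|g\|$, and
\[
\|G\|\leq\|g\|\sup_{\Re\zeta=1/2}\Big|\frac{B(\zeta+1)}{\zeta}\Big|
=\|g\|\sup_{\Re\zeta=1/2}\frac1{|\zeta+1|}\prod_{k\in\Lambda_+}\Big|\frac{\zeta-k}{\zeta+k+1}\Big| .
\]
Put $t=\jap{\Im\zeta}$ and $\psi(y)=y/(y^2+t^2)$. With $y_k=2\psi(k+\frac12)$, the $k$-th factor equals $\sqrt{(1-y_k)/(1+y_k)}\leq\e^{-y_k}$. The function $\psi$ is nonnegative and unimodal on $[0,\infty)$, so
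\[
\sum_{k\in\Lambda_+}\big(\psi(k)-\psi(k+\tfrac12)\big)\leq\max\psi\leq\tfrac12 .
\]
The product is therefore at most $\e/\beta(t)$. Finally, $|\zeta+1|\geq t$.
\end{proof}

Next, we locate exponentials that are almost orthogonal to $V_\Lambda$.

\begin{lemma}\label{lem:hidden}
If $\sigma=\Re s>0$ and $t=|s|/\sigma$, then $\|\Pi_{V_\Lambda}\e^{-su}\|^2\leq C\beta(t)^{1/2}\sigma^{-3/2}$.
\end{lemma}

\begin{proof}
Let $p\in V_\Lambda$ and $\|p\|=1$. The rational function $\hat p/B$ is strictly proper, with poles in $\Re\zeta\geq1$. It lies in the Hardy space of $\Re\zeta<1/2$, so its norm on the line $\zeta=1/4+i\omega$ is at most one. On this line, Parseval's formula and the Cauchy--Schwarz inequality give
\begin{align*}
\Big|\int_0^1p(u)\e^{-su}\dd u\Big|^2&=\Big|\int_\R\hat p(\zeta)\Gamma(1-\zeta)s^{\zeta-1}\frac{\dd\omega}{2\pi}\Big|^2\\
&\leq\int_\R|B(\zeta)|^2\,|\Gamma(1-\zeta)s^{\zeta-1}|^2\frac{\dd\omega}{2\pi}.
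\end{align*}
By Lemma~\ref{lem:prod},
\[
|B(\zeta)|^2\leq C\beta(\jap\omega)^{1/2}\leq C\beta(t)^{1/2}(1+t/\jap\omega).
\]
By Stirling's formula and $|\arg s|\leq\pi/2-1/t$,
\[
|\Gamma(1-\zeta)s^{\zeta-1}|^2\leq C(\sigma t)^{-3/2}\jap\omega^{1/2}\e^{-2|\omega|/t}.
\]
It remains to note that $\int_\R(1+t/\jap\omega)\jap\omega^{1/2}\e^{-2|\omega|/t}\dd\omega\leq Ct^{3/2}$ for $t\geq1$.
\end{proof}

The last estimate concerns real exponentials and is used only for scalar equations.

\begin{lemma}\label{lem:real}
For every $K>0$ there is $C$ with the following property. If $a\geq-K$, there exists a real $\chi\in H_0^1(0,1)$ such that $\e^{-au}-\chi'\in V_\Lambda$ and
\[
\|\chi'\|+\beta(1)\|\chi\|\leq C|a|^{1/2}/\beta(1).
\]
\end{lemma}

\begin{proof}
Let $w=1/2+i\omega$ and
\[
B_1(\zeta)=\frac{\zeta-1}{\zeta}\prod_{k\in\Lambda_+}\frac{\zeta-k-3}{\zeta+k}.
\]
By partial fractions, $B_1(\zeta)/(B_1(-w)(\zeta+w))$ is the Mellin transform of $u^w-p_w$ for some $p_w\in V_\Lambda$. It vanishes at $\zeta=1$, so $u^w-p_w=\chi_w'$ with $\chi_w\in H_0^1$.

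We have $|B_1|\leq1$ on $\Re\zeta=3/2$. By Lemma~\ref{lem:prod}, $|B_1|\leq C\beta(1)$ on $\Re\zeta=1/2$, and
\[
|B_1(-w)|\geq c\beta(\jap\omega)^2\geq c\beta(1)^2\jap\omega^{-4}.
\]
Therefore $\|\chi_w'\|+\beta(1)\|\chi_w\|\leq C\jap\omega^4/\beta(1)$.

Let $\psi$ be the product of $\e^{-au}-1$ with a fixed smooth cutoff, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Then $|(u\partial)^j\psi|\leq C\min(|a|u,1)$ for $j\leq6$. Mellin inversion gives
\[
\psi(u)=\int_\R b(\omega)u^w\dd\omega,\qquad b(\omega)=\frac1{2\pi}\int_0^\infty\psi(u)u^{-w-1}\dd u,
\]
and six integrations by parts give $|b(\omega)|\leq C|a|^{1/2}\jap\omega^{-6}$. As $1\in V_\Lambda$, the function $\chi=\Re\int b(\omega)\chi_w\dd\omega$ has the required properties.
\end{proof}

\section{Main results}\label{sec:main}

We first characterize the sets of infinite range. We then give a sufficient condition valid for arbitrary test spaces, and show that it is sharp for monomials when $n\geq2$. Scalar equations are treated last.

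\subsection{Necessary and sufficient condition: the M\"untz criterion}

The outcome of every monomial test can be computed for one retarded equation.

\begin{proposition}\label{pro:retarded}
For $a>0$, the equation
\begin{equation}\label{eq:ret}
\dot x(t)=a\,[x(t)+x(t-h)]
\end{equation}
is admissible and unstable. For any $\Lambda\subset\N$, it passes the test on $V_\Lambda$ if and only if
\begin{equation}\label{eq:threshold}
ah\geq\prod_{k\in\Lambda}\Big(\frac{k+2}{k+1}\Big)^2 .
\end{equation}
\end{proposition}

\begin{proof}
The equation $s-a=a\e^{-s}$ has a positive root. If $s$ and $-s$ were both roots, then $a^2-s^2=a^2$, whereas $0$ is not a root. Every right half-plane contains finitely many roots, so the Lyapunov condition holds.

Substitution in \eqref{eq:U} shows that $U(\theta)=\frac14-\frac1{4a}-\frac{|\theta|}2$. With the measure $\mu=z\delta_{-1}+a\ph\,\dd\theta$, formula \eqref{eq:v} reads
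\[
v(z,\ph)=\iint U(\tau_1-\tau_2)\dd\mu(\tau_1)\dd\mu(\tau_2).
\]
Let $f(\theta)=\frac12\int\sgn(\theta-\tau)\dd\mu(\tau)$ for $\theta\in(-1,0]$. Then $f'=a\ph$, and $2f(0)$ is the total mass of $\mu$. Since
\[
\int_{-1}^0\sgn(\theta-\tau_1)\sgn(\theta-\tau_2)\dd\theta=1-2|\tau_1-\tau_2|,
\]
we obtain $v(z,\ph)=\|f\|^2-f(0)^2/a$.

As $(z,\ph)$ runs through $\R\times V_\Lambda$, the function $f$ runs through $\R+V_{\Lambda+1}$. So the test is passed if and only if $\dist(1,V_{\Lambda+1})^2\geq1/a$. By \eqref{eq:dist}, this is \eqref{eq:threshold}.
\end{proof}

\begin{theorem}\label{th:muntz}
Let $n\geq1$ and $\Lambda\subset\N$. The test on $V_\Lambda$ is necessary and sufficient for the stability of all admissible systems of dimension $n$ if and only if $\sum_{k\in\Lambda_+}1/k=\infty$.
\end{theorem}

\begin{proof}
\textit{[Sufficiency]} If the series diverges, $V_\Lambda$ is dense. A system that passes the test then has $v\geq0$, and it is stable by Lemma~\ref{lem:basic}.

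\textit{[Necessity]} If the series converges, so does the product in \eqref{eq:threshold}. Apply Proposition~\ref{pro:retarded} and Remark~\ref{rem:scale}.
\end{proof}

\subsection{Sufficient condition: general test spaces}

Fix an admissible system. By \eqref{eq:U} and symmetry, the matrices $Y(\theta)=U(\theta)$ and $Z(\theta)=U(\theta-1)$ satisfy on $(0,1)$
\begin{equation}\label{eq:YZ}
Y'-YA_0=Z'D+ZA_1,\qquad Z'+A_0^\top Z=D^\top Y'-A_1^\top Y .
\end{equation}
As $\|D\|<1$, this is a linear differential equation of dimension $m=2n^2$. Its matrix is the matrix $L$ of the recursive method in \cite[Section~4]{portilla}. Let $q$ be the monic characteristic polynomial of $L$.

For $|s|>r$, put
\[
\gamma(s)=\frac{\|D\||s|+\|A_1\|}{|s|-\|A_0\|}<1 .
\]
An eigenvector $(Y,Z)$ of $L$ with eigenvalue $s$, $|s|>r$, would satisfy $\|Y\|\leq\gamma(s)\|Z\|$ and $\|Z\|\leq\gamma(s)\|Y\|$, which is impossible. So all roots of $q$ have modulus at most $r$.

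Divide $[-1,0]$ into $\lfloor r\rfloor+1$ cells of equal length $\ell$. Then $r\ell\leq1$ and $1/\ell\leq1+r$. Let $E$ be the space of scalar functions that solve $q(\partial)y=0$ on each cell, with no matching conditions. For errors orthogonal to $E$, the functional admits a bound free of $U$.

\begin{lemma}\label{lem:local}
Let $K_D=\e^2/(1-\|D\|)$. If $\tilde\ph\perp E^n$, then for all $(z,\ph)$,
\[
|v(z,\ph-\tilde\ph)-v(z,\ph)|\leq K_D\|\tilde\ph\|\,(2\|\ph\|+\|\tilde\ph\|).
\]
\end{lemma}

\begin{proof}
Define two polynomials in $s$ whose values are operators on matrices:
\begin{align*}
\mathcal N(s)X&=(sD^\top-A_1^\top)X(sD+A_1),\\
\mathcal M(s)X&=(sI_n+A_0^\top)X(sI_n-A_0)-\mathcal N(s)X .
\end{align*}
Let $U_+$ and $U_-$ be the entire extensions of $U$ from $(0,1)$ and from $(-1,0)$. The corresponding extensions of $\Psi$ are $\Psi_\pm=-\mathcal N(\partial)U_\pm$. All four are annihilated by $q(\partial)$.

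Left and right multiplications commute, so elimination in \eqref{eq:YZ} gives $\mathcal M(\partial)U_\pm=0$. The difference $X=U_+-U_-$ satisfies $X(0)=0$ and $X'(0)=P$. Hence
\begin{equation}\label{eq:jump}
\mathcal M(s)\mathcal LX(s)=P-D^\top PD=-I_n,\qquad\Re s>r .
\end{equation}
Consider the causal operator
\[
F\ph(\theta)=-D^\top PD\ph(\theta)+\int_{-\infty}^\theta(\Psi_+-\Psi_-)(\theta-\tau)\ph(\tau)\dd\tau .
\]
Its transfer function is $\mathcal F(s)=-\mathcal N(s)\mathcal LX(s)$. From \eqref{eq:jump},
\[
\|\mathcal F(s)\|\leq\gamma(s)^2(|s|-\|A_0\|)^2\|\mathcal LX(s)\|\leq\gamma(s)^2(1+\|\mathcal F(s)\|).
\]
On $\Re s=2r$ we have $\gamma(s)\leq(1+\|D\|)/2$, whence $\|\mathcal F(s)\|\leq1/(1-\|D\|)$. By Plancherel's theorem with an exponential weight, the norm of $F$ on one cell is at most $\e^{2r\ell}/(1-\|D\|)\leq K_D$.

For $\theta$ in a cell $I=[a,a+\ell]$,
\[
T\ph(\theta)-F(1_I\ph)(\theta)=\int_{-1}^a\Psi_+(\theta-\tau)\ph(\tau)\dd\tau+\int_a^0\Psi_-(\theta-\tau)\ph(\tau)\dd\tau .
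\]
The right-hand side is annihilated by $q(\partial)$, so it is orthogonal to $\tilde\ph$ on $I$. Summing over the cells gives $|\jap{\tilde\ph,T\ph}|\leq K_D\|\tilde\ph\|\|\ph\|$ for every $\ph$, including $\ph=\tilde\ph$. Finally, $\Phi^\top z\in E^n$, so the middle term of \eqref{eq:v} is unchanged.
\end{proof}

Let now $V$ be a closed subspace of $L^2(-h,0)$ such that
\begin{equation}\label{eq:eps}
\dist(f,V)\leq\eps h\|f'\|\quad\text{for all }f\in H^1,\qquad 400\,n^4(1+hr)\,\eps\leq1 .
\end{equation}

\begin{lemma}\label{lem:angle}
Under \eqref{eq:eps}, $\|\Pi_Vy\|\geq0.3\|y\|$ for every $y\in E$.
\end{lemma}

\begin{proof}
Let $\|y\|=1$ and $k=2m=4n^2$. Write $y=p+g$, where $p$ is the projection of $y$ onto the cellwise polynomials of degree less than $k$.

We first bound $g$. On a cell $I=[a,b]$, let $g_j$ be the $j$-th primitive of $g=g_0$ starting from $a$. For $1\leq j\leq m$, it vanishes at both endpoints and is orthogonal to the polynomials of degree less than $m$. Its Legendre expansion therefore gives
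\[
m(m+1)\|g_j\|_I^2\leq\int_I(\theta-a)(b-\theta)|g_j'|^2\dd\theta\leq\frac{\ell^2}4\|g_{j-1}\|_I^2 .
\]
Since $g_m\in H_0^m(I)$ on every cell, $g^*=(-1)^mq(-\partial)g_m$ is orthogonal to $E$. The roots of $q$ have modulus at most $r$, so
\[
\|g^*-g\|\leq\sum_{j=1}^m\binom mj\Big(\frac{r\ell}{2m}\Big)^j\|g\|\leq(\e^{1/2}-1)\|g\|\leq0.65\|g\| .
\]
Now $\|g\|^2=\jap{y,g-g^*}$ yields $\|g\|\leq0.65$, and then $\|p\|\geq0.75$.

We next approximate $p$. The orthonormal Legendre polynomials $l_j$ of $I$ satisfy
\[
l_j(a)^2=l_j(b)^2=\frac{2j+1}\ell,\qquad\|l_j'\|_I^2=\frac{2j(j+1)(2j+1)}{\ell^2}.
\]
By the Cauchy--Schwarz inequality, $|p|^2\leq k^2\|p\|_I^2/\ell$ at the endpoints of $I$, and $\|p'\|_I\leq k^2\|p\|_I/\ell$. On each cell, let $p_0$ agree with $p$ at the endpoints, decay linearly to zero within distance $\ell/(8k^2)$ of them, and vanish elsewhere. Then $\|p_0\|_I^2\leq\|p\|_I^2/12$ and $\|p_0'\|_I\leq4k^2\|p\|_I/\ell$. The function $p-p_0$ lies in $H^1(-1,0)$, so \eqref{eq:eps} gives
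\[
\dist(p,V)\leq\Big(\frac1{\sqrt{12}}+\frac{5\eps k^2}\ell\Big)\|p\|\leq\Big(\frac1{\sqrt{12}}+\frac15\Big)\|p\|\leq\frac12\|p\| .
\]
Thus some unit vector $w\in V$ makes an angle of at most $\pi/6$ with $p$. As $g\perp p$,
\[
|\jap{y,w}|\geq\tfrac{\sqrt3}2\|p\|-\tfrac12\|g\|\geq0.3 .\qedhere
\]
\end{proof}

Lemma~\ref{lem:angle} allows the moments of an approximation error to be corrected, as in Fortin's construction for mixed finite elements \cite{fortin}.

\begin{theorem}\label{th:general}
Let \eqref{eq:sys} be admissible, and let $V$ satisfy \eqref{eq:eps}. Then the system is stable if and only if it passes the test on $V$.
\end{theorem}

\begin{proof}
Necessity follows from Lemma~\ref{lem:basic}. Assume that the system is unstable. Take $\ph=\e^{s\theta}x_0$ from that lemma, and let $z=\ph(0)-D\ph(-1)$. The function $g=\ph-\Pi_V\ph$ satisfies $\|g\|\leq\eps|s|\|\ph\|$.

By Lemma~\ref{lem:angle} and duality, $\Pi_E:V\to E$ has a right inverse of norm at most $1/0.3$. So there is $p\in V^n$ with $\Pi_Ep=\Pi_Eg$ and $\|p\|\leq\|g\|/0.3$. Put $\tilde\ph=g-p$. Then $\tilde\ph\perp E^n$ and $\ph-\tilde\ph\in V^n$. Since $g\perp p$ and $|s|\leq r$,
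\[
\|\tilde\ph\|\leq3.5\,\eps|s|\|\ph\|\leq\|\ph\| .
\]
By \eqref{eq:root},
\[
\frac{|s|\,\|\ph\|^2}{1-\|D\|}\leq\frac{r}{2\sigma}\cdot\frac{1-\e^{-2\sigma}}{1-\|D\|\e^{-\sigma}}\leq\frac r\sigma .
\]
Lemma~\ref{lem:local} and $\eps r\leq1/400$ now give
\[
v(z,\ph-\tilde\ph)\leq-\frac1{2\sigma}+3K_D\|\tilde\ph\|\|\ph\|\leq\frac{-1+21\e^2\eps r}{2\sigma}<0 .
\]
Hence $v$ is negative on the real or the imaginary part of $(z,\ph-\tilde\ph)$, and the test fails.
\end{proof}

\begin{remark}
Only first-order approximation is used. Piecewise constant functions on $N$ equal intervals have $\eps=1/(\pi N)$, so they give an exact test for $N\geq128n^4(1+hr)$. For $n\geq2$, Theorem~\ref{th:matrix} below shows that polynomials also need an order linear in $hr$, despite their super-geometric convergence.
\end{remark}

\subsection{Range of a finite test: dimension at least two}

The systems that limit the range are of neutral type. We identify $\R^2$ with $\mathbb C$, and a complex number with the real matrix of multiplication by it. Transposition then becomes conjugation.

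\begin{proposition}\label{pro:neutral}
Let $\sigma=\Re s>0$ and $\e^{-\sigma}<d<1$. The planar system
\begin{equation}\label{eq:neu}
\frac{\dd}{\dd t}[x(t)-dx(t-1)]=s\,[x(t)-dx(t-1)]
\end{equation}
is admissible and unstable. It passes the test on a subspace $V$ if and only if
\begin{equation}\label{eq:pass}
2\sigma\|\Pi_V\e^{s\theta}\|^2\leq d^2-\e^{-2\sigma}.
\end{equation}
For real $s$, the same holds for the scalar equation \eqref{eq:neu}.
\end{proposition}

\begin{proof}
The roots are $s$, $\bar s$ and points of real part $\log d\in(-\sigma,0)$. This gives the first claim.

Put $\kappa=1-d^2$ and $b=\e^{-s}/d$. Define $U(-\theta)=\overline{U(\theta)}$ and
\[
U(\theta)=\frac1{2\sigma\kappa}\Big(\frac{\e^{-\bar s\theta}}{1-\bar b}+\frac{b\,\e^{s\theta}}{1-b}\Big),\qquad\theta\in[0,1].
\]
The value $U(0)=(1-|b|^2)/(2\sigma\kappa|1-b|^2)$ is real, so $U$ is continuous. Moreover,
\[
U'(\theta)-sU(\theta)=-\frac{\e^{-\bar s\theta}}{\kappa(1-\bar b)}\times
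\begin{cases}1,&\theta>0,\\ \bar b,&\theta<0.\end{cases}
\]
This gives \eqref{eq:U} with $P=-1/\kappa$, so $U$ is the Lyapunov matrix. Further,
\[
\Psi=-d^2(\partial+\bar s)(\partial-s)U=0,\qquad\Phi(\theta)=-\frac{\e^{\bar s\theta}}{\kappa(1-\bar b)}.
\]
With $w=z/(1-b)$, we obtain
\[
\kappa\,v(z,\ph)=d^2\|\ph\|^2-2\Re\jap{w\e^{s\theta},\ph}+\frac{1-|b|^2}{2\sigma}|w|^2 .
\]
Taking the infimum over $\ph\in V$ yields \eqref{eq:pass}.
\end{proof}

\begin{theorem}\label{th:matrix}
There is an absolute constant $C$ such that, for every $n\geq2$ and every finite $\Lambda\subset\N$ containing $0$,
\[
\frac{\rho(\Lambda)}{1100\,n^4}\leq1+R_n(\Lambda)\leq C\rho(\Lambda).
\]
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{th:general} and Lemma~\ref{lem:jackson}, since $400\e<1100$.

For the upper bound, fix $t\geq1$. In \eqref{eq:neu}, take $d=1/2$, $\sigma=C_1\beta_\Lambda(t)$ and $|s|=\sigma t$. By Lemma~\ref{lem:hidden}, the left-hand side of \eqref{eq:pass} is at most $CC_1^{-1/2}$. The right-hand side is at least $1/4-\e^{-2C_1}$. So, for a large absolute constant $C_1$, this unstable system passes the test on $V_\Lambda$. It has
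\begin{equation}\label{eq:upper}
r=3|s|=3C_1\,t\,\beta_\Lambda(t).
\end{equation}
Apply Remark~\ref{rem:scale}, take the infimum over $t$, and use $\rho(\Lambda)\geq1$.
\end{proof}

\begin{remark}
The variable $t$ in \eqref{eq:beta} is thus the ratio $|s|/\Re s$ of the undetected root.
\end{remark}

\subsection{Range of a finite test: scalar equations}

For $n=1$, write $a_0,a_1,d$ for the coefficients, and set
\[
\kappa=1-d^2,\quad\nu=\frac{a_1^2-a_0^2}\kappa,\quad\alpha=\frac{a_0-da_1}\kappa,\quad\alpha_1=\frac{a_1-da_0}\kappa .
\]
As in the classical theory of Gauss--Markov covariances, the kernel $U$ is the Green function of a local form. On $H^1(-1,0)$, this form is $\kappa Q$, where
\[
Q(f)=\|f'\|^2-\nu\|f\|^2-\alpha\big(f(0)^2+f(-1)^2\big)-2\alpha_1f(0)f(-1).
\]
Indeed, \eqref{eq:YZ} reads $Y'=\alpha Y+\alpha_1Z$, $Z'=-\alpha_1Y-\alpha Z$, while $\alpha_1^2-\alpha^2=\nu$ and $P=-1/\kappa$. So, for $\tau\in(-1,0)$, the function $f=U(\cdot-\tau)$ satisfies $f''+\nu f=-\delta_\tau/\kappa$ and
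\[
f'(0)=\alpha f(0)+\alpha_1f(-1),\qquad f'(-1)=-\alpha_1f(0)-\alpha f(-1).
\]
Integration by parts gives $\kappa Q(U(\cdot-\tau),\psi)=\psi(\tau)$ for the associated bilinear form. This extends to the endpoints by continuity.

For $z\in\R$ and smooth $p$, define a measure $\mu$ and a function $f_\mu$ by
\[
\mu(\psi)=z\psi(-1)+\jap{p,a_1\psi-d\psi'},\qquad f_\mu(\theta)=\mu(U(\theta-\cdot)).
\]
The preceding identity and a direct expansion of \eqref{eq:v} give
\begin{equation}\label{eq:dual}
\kappa Q(f_\mu,\psi)=\mu(\psi),\qquad v(z,p)=\mu(f_\mu)=\kappa Q(f_\mu).
\end{equation}

\begin{lemma}\label{lem:dual}
If an unstable admissible scalar equation passes the test on $V_\Lambda$, with $\Lambda$ finite, there is a nonzero $f\in H^1$ such that
\begin{equation}\label{eq:witness}
f(-1)=0,\qquad df'-a_1f\perp V_\Lambda,\qquad Q(f)\leq0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal X=\{f_\mu:(z,p)\in\R\times V_\Lambda\}$. By \eqref{eq:dual}, $Q\geq0$ on $\mathcal X$, and the first two conditions in \eqref{eq:witness} describe the $Q$-orthogonal complement $\mathcal Y$ of $\mathcal X$. Its codimension is at most $\dim\mathcal X$.

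If $Q$ were positive definite on $\mathcal Y$, then $\mathcal X\cap\mathcal Y=\{0\}$ and $H^1=\mathcal X\oplus\mathcal Y$. So $Q\geq0$ on $H^1$, and $v\geq0$ by \eqref{eq:dual}. This contradicts Lemma~\ref{lem:basic}.
\end{proof}

\begin{theorem}\label{th:scalar}
There are absolute constants $c,C>0$ such that, for every finite $\Lambda\subset\N$ containing $0$,
\[
c\,\beta_\Lambda(1)\leq1+R_1(\Lambda)\leq C\beta_\Lambda(1).
\]
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:upper} with $t=1$, for which $s$ is real.

Assume that the lower bound fails. Then there is a sequence of sets $\Lambda$, and of unstable admissible equations passing the tests on $V_\Lambda$, along which
\[
(1+r)/\beta\to0,\qquad\text{where }\beta=\beta_\Lambda(1).
\]
We omit the index and pass to subsequences freely. We have $\beta\to\infty$ and $\sum_{k\in\Lambda_+}1/k\to\infty$. By Lemmas~\ref{lem:prod} and~\ref{lem:jackson}, $\Pi_{V_\Lambda}$ tends strongly to the identity. In particular, a bounded sequence of functions orthogonal to $V_\Lambda$ tends weakly to zero.

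\emph{Step 1: $\nu$ is bounded above.} Suppose that $\nu\to\infty$. Apply \eqref{eq:dist} to the exponents $k-2$, where $2\leq k\in\Lambda$, and integrate twice. This gives five elements of $V_\Lambda$ that have a double zero at $0$ and converge in $H^2$ to $\theta^2,\dots,\theta^6$. On their span, eventually,
\[
\|p\|\leq\|p'\|\leq\|p''\|\leq C\|p\| .
\]
Choose $p\neq0$ in this span such that $p(-1)=p'(-1)=0$ and $p$ is orthogonal to $\cos(\sqrt\nu\,\theta)$ and $\sin(\sqrt\nu\,\theta)$.

For $z=0$, the measure $\mu$ has the density $w=a_1p+dp'\in H_0^1$, which is orthogonal to the same two functions. Moreover,
\[
\|w\|^2=a_1^2\|p\|^2+d^2\|p'\|^2>0,\qquad\|w'\|^2=a_1^2\|p'\|^2+d^2\|p''\|^2\leq C^2\|w\|^2 .
\]
The orthogonality gives $f_\mu(-1)=f_\mu'(-1)=0$. Since $f_\mu''+\nu f_\mu=-w/\kappa$, we get $\kappa f_\mu=-Sw$, where
\[
Sw(\theta)=\nu^{-1/2}\int_{-1}^\theta\sin\big(\sqrt\nu(\theta-\tau)\big)w(\tau)\dd\tau .
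\]
Integration by parts gives $\nu Sw=w-(Sw')'$. Hence
\[
\kappa\nu\,v(0,p)=-\|w\|^2-\jap{w',Sw'}\leq-\|w\|^2+\nu^{-1/2}\|w'\|^2,
\]
which is eventually negative. This contradicts the test. Thus $\nu\leq K^2$ for some $K>0$.

\emph{Step 2: a lower bound on $Q$.} Take $f$ from Lemma~\ref{lem:dual}. Let $g=df'-a_1f$ and $\phi=\e^{a_0\theta}$. We may assume that either $\alpha\leq0$ throughout or $\alpha>0$ throughout. Put
\[
f_1=f\quad\text{if }\alpha\leq0,\qquad f_1=f-f(0)\phi\quad\text{if }\alpha>0 .
\]
The function $f_1$ vanishes at an endpoint. It is nonzero, because $f\neq0$ and $f(-1)=0$. Normalize $f$ so that $\|f_1'\|=1$. We claim that
\begin{equation}\label{eq:claim}
Q(f)\geq1-\nu\|f_1\|^2-o(1).
\end{equation}
This is clear if $\alpha\leq0$, so let $\alpha>0$.

If $a_0<0$, then $|a_0|<|da_1|$, and so $a_0^2\leq a_1^2\leq\nu$. Thus $a_0\geq-K$ in all cases. Lemma~\ref{lem:real} gives $\chi\in H_0^1$ with $\phi-\chi'\in V_\Lambda$. We have $\|\phi\|^2\geq c/(1+|a_0|)$, $|a_0|\leq\kappa r$ and, eventually, $|a_1|\leq\beta$. Therefore
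\begin{equation}\label{eq:small}
\frac{(\|\chi'\|+|a_1|\|\chi\|)^2}{\|\phi\|^2}\leq\frac{C|a_0|(1+|a_0|)}{\beta^2}=o(\kappa).
\end{equation}
Write $g_1=df_1'-a_1f_1=g-b\phi$, where $b=(da_0-a_1)f(0)$. Since $g\perp V_\Lambda$,
\[
\jap{g,\phi}=\jap{g,\chi'}=\jap{g_1,\chi'}+b\jap{\phi,\chi'}.
\]
Also, $\jap{g_1,\chi'}=\jap{f_1',d\chi'+a_1\chi}$. By \eqref{eq:small}, eventually,
\[
\|g_1\|^2-\|g\|^2\geq\tfrac12b^2\|\phi\|^2-2b\jap{g_1,\chi'}\geq-\frac{2\jap{g_1,\chi'}^2}{\|\phi\|^2}=-o(\kappa).
\]
Every $\psi\in H^1$ satisfies the Schur--Cohn type identity
\[
\|\psi'-a_0\psi\|^2-\|d\psi'-a_1\psi\|^2=\kappa\big(\|\psi'\|^2-\nu\|\psi\|^2-\alpha\psi(0)^2+\alpha\psi(-1)^2\big).
\]
Apply it to $f$ and to $f_1$, and note that $f'-a_0f=f_1'-a_0f_1$. The result is
\[
\kappa Q(f)=\kappa\big(1-\nu\|f_1\|^2+\alpha f_1(-1)^2\big)+\|g_1\|^2-\|g\|^2 ,
\]
which proves \eqref{eq:claim}.

\emph{Step 3: contradiction.} Since $Q(f)\leq0$, inequality \eqref{eq:claim} gives $\nu\|f_1\|^2\geq1-o(1)$. So $0<\nu\leq K^2$ and $|a_1|>|a_0|$. Moreover, $f_1$ converges, weakly in $H^1$ and uniformly, to some $f_*\neq0$.

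Suppose first that $\alpha\leq0$ or that $a_0$ is bounded. When $\alpha>0$ we have $f(0)=-\e^{a_0}f_1(-1)$, so in both cases $f$ is bounded in $H^1$. Its weak limit $f_\infty$ is nonzero, since otherwise $f_1\to0$. Let $(d,a_1)/(|d|+|a_1|)\to(d_*,a_*)\neq(0,0)$. The functions $g/(|d|+|a_1|)$ are bounded and orthogonal to $V_\Lambda$, so $d_*f_\infty'=a_*f_\infty$. Together with $f_\infty(-1)=0$, this forces $f_\infty=0$, a contradiction.

It remains to consider $\alpha>0$ and $a_0\to\infty$. Then $|a_1|\to\infty$, and
\[
g/a_1-b\phi/a_1=g_1/a_1\to-f_*\quad\text{in }L^2 .
\]
By \eqref{eq:small}, $|\jap{g,\phi}|=|\jap{g,\chi'}|=o(1)\|g\|\|\phi\|$. So both $g/a_1$ and $b\phi/a_1$ are bounded in $L^2$. The first tends weakly to zero because it is orthogonal to $V_\Lambda$. The second does so because $\phi/\|\phi\|$ concentrates at $\theta=0$. Hence $f_*=0$, again a contradiction.
\end{proof}

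\section{Dependence on the dimension}\label{sec:dim}

The order $N^\star$ of \cite{portilla} involves the Lyapunov matrix but not the dimension, whereas Theorem~\ref{th:general} involves the dimension but not the Lyapunov matrix. We now show that the two cannot both be dropped, even when $hr$ is small.

\begin{theorem}\label{th:dim}
If $\Lambda\subset\N$ and $\sum_{k\in\Lambda_+}1/k<\infty$, then $R_n(\Lambda)\to0$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Fix $\delta\in(0,1/2]$, and let $d=1-\delta$, $a=\delta^2$, $\gamma=a/4$. By M\"untz's theorem, the closure $\mathcal V$ of $\R+V_{\Lambda+1}$ is a proper subspace of $L^2(-1,0)$. The functions $\e^{\sigma\theta}$ with $a/4<\sigma<a/2$ span a dense subspace. So we can fix such a $\sigma$ with $\e^{\sigma\theta}\notin\mathcal V$.

Consider the following system of dimension $M+1$, where $j=2,\dots,M$:
\begin{align*}
\dot y(t)&=\sigma y(t),\\
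\dot\xi_1(t)&=-\gamma\xi_1(t)+\sigma\,[y(t-1)-\e^{-\sigma}y(t)],\\
\frac{\dd}{\dd t}[\xi_j(t)-d\xi_{j-1}(t-1)]&=-\gamma\xi_j(t)-a\xi_{j-1}(t-1).
\end{align*}
Its only roots are $\sigma$ and $-\gamma$, so it is admissible and unstable. Also $\|D\|=d$ and $\|A_0\|,\|A_1\|\leq a$, whence $r\leq2\delta$. It suffices to show that it passes the test on $V_\Lambda$ for all large $M$.

The input of $\xi_1$ vanishes for $t\geq1$. So, for large $t$, each $\xi_j$ is a polynomial times $\e^{-\gamma t}$, and $v_0(x_t)$ is an exponential polynomial with the nonzero exponents $2\sigma$, $\sigma-\gamma$, $-2\gamma$. Comparing the constant terms in \eqref{eq:der} gives
\[
v_0(\ph)=-\frac{y(0)^2}{2\sigma}+\sum_{j=1}^M\int_0^\infty\xi_j(t)^2\dd t .
\]
Assume that the test fails for infinitely many $M$. Any pair $(z,p)$ is realized by the initial function equal to $p$ on $[-1,0)$ and to $z+Dp(-1)$ at $0$. Hence, for these $M$, there are solutions with
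\[
y(0)=1,\qquad y|_{[-1,0)}\in V_\Lambda,\qquad\sum_{j=1}^M\int_0^\infty\xi_j(t)^2\dd t<\frac1{2\sigma}.
\]

Put $H(s)=(s+\gamma)\e^s/(ds-a)$. With $\xi_0=0$, define for $\Re s>0$
\[
F_j(s)=(s+\gamma)\mathcal L\xi_j(s)-(ds-a)\e^{-s}\mathcal L\xi_{j-1}(s).
\]
These functions telescope:
\begin{equation}\label{eq:tele}
\sum_{j=1}^MH^{j-1}F_j=(s+\gamma)H^{M-1}\mathcal L\xi_M .
\end{equation}
Transforming the equations on $t\geq1$ shows that
\[
F_j(s)=(s+\gamma)\int_0^1\e^{-st}\xi_j(t)\dd t+c_j\e^{-s}
\]
for some constants $c_j$. Evaluation at $s=1$ bounds the $c_j$ uniformly in $j$ and $M$. So each $F_j$ is entire, and uniformly in $j$ and $M$,
\begin{equation}\label{eq:growth}
|F_j(s)|\leq C(1+|s|)(1+\e^{-\Re s}).
\end{equation}
Along a diagonal subsequence, each $c_j$ converges, and each $\xi_j$ converges weakly in $L^2(0,1)$ to some $\xi_j^*$. Then $F_j$ converges pointwise to a function $F_j^*$ of the same form.

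For $\lambda\geq0$,
\[
(d\lambda+a)\e^\lambda-(\lambda+\gamma)\geq d\lambda^2-\delta\lambda+\tfrac34\delta^2>0 .
\]
Thus $|H|<1$ on a connected complex neighbourhood of $(-\infty,0]$. For small $s>0$, letting $M\to\infty$ in \eqref{eq:tele} gives $\sum_{j\geq1}H^{j-1}F_j^*=0$. By \eqref{eq:growth}, this series converges locally uniformly on the neighbourhood, so it vanishes there identically.

As $\lambda\to\infty$, we have $|H(-\lambda)|\leq C\e^{-\lambda}$, and therefore
\[
|F_1^*(-\lambda)|\leq\sum_{j\geq2}|H(-\lambda)|^{j-1}|F_j^*(-\lambda)|\leq C(1+\lambda).
\]
So $F_1^*$ is of exponential type and grows at most linearly on the negative axis and in $\Re s\geq0$. By the Phragm\'en--Lindel\"of theorem in the two left quadrants, it is a polynomial.

Now $F_1^*$ is the Laplace transform of a compactly supported distribution that equals $(\partial+\gamma)\xi_1^*$ on $(0,1)$. Hence $(\partial+\gamma)\xi_1^*=0$ on $(0,1)$, and the functions $\xi_1(t)+\gamma\int_0^t\xi_1$ converge weakly to a constant. By the equation for $\xi_1$, these functions have the form $p_M(t-1)-\e^{\sigma(t-1)}$ with $p_M\in\mathcal V$. Since $\mathcal V$ is weakly closed and contains the constants, $\e^{\sigma\theta}\in\mathcal V$. This contradicts the choice of $\sigma$.
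\end{proof}

Theorems~\ref{th:matrix}, \ref{th:scalar} and~\ref{th:dim} combine to give the growth of the order in the original test.

\begin{corollary}\label{cor:order}
For $R>0$, let $N_n(R)$ be the least $N\geq1$ such that $\mathbf P_N\geq0$ is necessary and sufficient for the stability of all admissible systems of dimension $n$ with $hr\leq R$. Then, with absolute constants,
\[
N_1(R)\asymp\sqrt{1+R},\qquad c\,(1+R)\leq N_n(R)\leq Cn^4(1+R)\quad(n\geq2).
\]
Moreover, $N_n(R)\to\infty$ as $n\to\infty$ for every fixed $R>0$.
\end{corollary}

\begin{proof}
Comparison of the sum in \eqref{eq:beta} with an integral gives $\beta_{\Lambda_N}(t)\asymp1+N^2/t^2$ for $t\geq1$. So $\beta_{\Lambda_N}(1)\asymp N^2$ and $\rho(\Lambda_N)\asymp N$. Apply the three theorems.
\end{proof}

\section{Illustrative examples}\label{sec:ex}

The first example follows from Proposition~\ref{pro:retarded}, and the second from Theorems~\ref{th:matrix} and~\ref{th:scalar}.

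\textit{Example 1:} For $\Lambda=\Lambda_N$, the product in \eqref{eq:threshold} telescopes. Thus, for the unstable equation \eqref{eq:ret},
\[
\mathbf P_N\geq0\quad\Longleftrightarrow\quad ah\geq(N+1)^2 .
\]
As a check, $h=1$ and $a=4$ give
\[
\mathbf P_1=\begin{bmatrix}3/16&-1/4\\-1/4&1/3\end{bmatrix},
\]
which is positive semi-definite and singular. If $\Lambda$ is the set of all perfect squares, the product in \eqref{eq:threshold} equals $2\sinh^2(\pi\sqrt2)/\sinh^2\pi\approx27.1$. So, at $ah=30$, this infinite set of monomials misses an instability that $\mathbf P_5$ detects.

\textit{Example 2:} Table~\ref{tab} gives the ranges of several selections, obtained by comparing the sum in \eqref{eq:beta} with an integral. The implied constants depend only on $n$ and $j$.

\begin{table}[ht]
\centering
\caption{Order of magnitude of $1+R_n(\Lambda)$}\label{tab}
\begin{tabular}{lcc}
\hline
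Retained exponents & $n=1$ & $n\geq2$\\
\hline
$0,1,\dots,N-1$ & $N^2$ & $N$\\
$0,2,\dots,2(N-1)$ & $N$ & $N$\\
$0,j,\dots,j(N-1)$, with $j\geq3$ & $N^{2/j}$ & $N^{2/j}$\\
$0$ and $M,\dots,N-1$, with $1\leq M<N$ & $N^2/M^2$ & $\min(N^2/M^2,N)$\\
\hline
\end{tabular}
\end{table}

For fixed $n\geq2$, one may delete all odd monomials, or all exponents between $1$ and $\sqrt N$, and lose only a constant factor. For scalar equations, either deletion reduces the range from order $N^2$ to order $N$. Finally, taking $t=N$ in \eqref{eq:beta} gives $\rho(\Lambda)\leq\e N$ for every set of $N$ exponents. So, for fixed $n\geq2$, no choice of $N$ monomials improves on the order of magnitude attained by the first $N$.

\section{Conclusions}

For admissible systems with one delay and the identity weight, the monomial stability test obeys a M\"untz theorem. The range of each finite set of exponents containing zero is determined up to factors that depend only on the dimension. It follows that the worst-case order grows as $\sqrt{hr}$ for scalar equations and as $hr$ otherwise, and that it stays bounded at the stability boundary.

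The constants have not been optimized, and for a particular system the order of \cite{portilla} may be smaller than the one guaranteed here. Two questions remain open. One is the exact dependence on $n$, which is unbounded and at most $n^4$. The other is whether the law for $n\geq2$ stays sharp among retarded systems, since the extremal systems \eqref{eq:neu} are neutral.

\begin{thebibliography}{99}

\bibitem{kharitonov} V.~L. Kharitonov, Time-Delay Systems: Lyapunov Functionals and Matrices, Birkh\"auser, 2013.

\bibitem{az} I.~V. Alexandrova, A.~P. Zhabko, Stability of neutral type delay systems: A joint Lyapunov--Krasovskii and Razumikhin approach, Automatica 106 (2019) 83--90.

\bibitem{gomez} M.~A. Gomez, A.~V. Egorov, S.~Mondi\'e, Necessary and sufficient stability condition by finite number of mathematical operations for time-delay systems of neutral type, IEEE Trans. Automat. Control 66 (2021) 2802--2808.

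\bibitem{alexandrova} I.~V. Alexandrova, A finite Lyapunov matrix-based stability criterion for linear delay systems via piecewise linear approximation, Systems Control Lett. 181 (2023) 105624.

\bibitem{bajodek} M.~Bajodek, F.~Gouaisbaut, A.~Seuret, Necessary and sufficient stability condition for time-delay systems arising from Legendre approximation, IEEE Trans. Automat. Control 68 (2023) 6262--6269.

\bibitem{ab1} I.~V. Alexandrova, A.~I. Belov, Synthesis of discretized Lyapunov functional method and the Lyapunov matrix approach for linear time delay systems, Automatica 171 (2025) 111793.

\bibitem{ab2} I.~V. Alexandrova, A.~I. Belov, Stability criterion for linear commensurate delay systems: A Lyapunov matrix and piecewise constant discretization approach, Systems Control Lett. 202 (2025) 106112.

\bibitem{aleksandrova} I.~V. Aleksandrova, Delay Lyapunov matrix and the exponential test functions framework, arXiv:2612.07226 (2026).

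\bibitem{portilla} G.~Portilla, M.~Bajodek, S.~Mondi\'e, Necessary and sufficient stability conditions for neutral-type delay systems: Polynomial approximations, arXiv:2406.15581 (2024).

\bibitem{newman} D.~J. Newman, A general M\"untz--Jackson theorem, Amer. J. Math. 96 (1974) 340--345.

\bibitem{hale} J.~K. Hale, S.~M. Verduyn Lunel, Introduction to Functional Differential Equations, Springer, 1993.

\bibitem{be} P.~Borwein, T.~Erd\'elyi, Polynomials and Polynomial Inequalities, Springer, 1995.

\bibitem{fortin} M.~Fortin, An analysis of the convergence of mixed finite element methods, RAIRO Anal. Num\'er. 11 (1977) 341--354.

\end{thebibliography}

\end{document}
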